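# Non-Oscillation Above a Noise Floor and the Convergence of Analytic Two-Timescale Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-timescale network learns features by stochastic gradient descent (SGD) on a surrogate loss, and learns values by linear TD(λ) on those features. The features may lose rank in the limit. We show by example that the linear weights can then diverge, contrary to the original convergence theorem. We prove that the value estimates nevertheless converge almost surely, and we identify their limit. The result holds on-policy in finite ergodic problems, for analytic networks and losses, on the event that the network parameters stay bounded. The fast and slow step sizes are proportional to $n^{-a}$ and $n^{-b}$, with $a,b<1$ and $a+3b>3$. No condition is placed on the rank of the features or on the critical points of the loss.

The main tool is a robust form of the recently proved non-oscillation conjecture for gradient flows. A bounded path that solves an analytic gradient equation up to an error $O(t^{-1-\mu})$ stays within $O(t^{-\nu})$ of a non-oscillating path, for every $0<\nu<\mu$. The exponent $\mu$ cannot be exceeded.

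## 1 Introduction

Two-timescale networks (TTNs) were introduced by Chung et al. (2019) to bring linear policy evaluation methods to learned representations. Their analysis freezes the features and applies the linear theory of Tsitsiklis and Van Roy (1997). It concludes that the weights converge to a TD fixed point of the limiting features, even if these are linearly dependent.

Dependence among fixed features does not prevent convergence of TD (Wang and Zhang, 2024). Features that *become* dependent are different, because the head can compensate for a vanishing feature with a growing weight. Adaptive filtering knows this effect as parameter drift (Sethares et al., 1986). The values then depend on how the network approaches its limit. With the single feature $\theta-\theta_\infty$, for example, convergence of the feature span is Thom's gradient conjecture.

That conjecture was proved by Kurdyka et al. (2000). They also recorded the stronger conjecture of Moussu and Kurdyka that a convergent analytic gradient trajectory enters each subanalytic set only finitely often. Two recent preprints establish this non-oscillation property (arXiv:2612.21513; arXiv:2612.33902). These statements concern exact trajectories, whereas sampled iterates do oscillate. The classical shadowing theorems of stochastic approximation do not close the gap, since they need errors that decay exponentially in the time of the flow (Benaïm, 1999). For SGD on analytic losses, convergence of the iterates is known (Tadić, 2015; Dereich and Kassing, 2021), but this does not control the feature span.

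In this work, we show that perturbed analytic gradient flows can oscillate only at about the size of the perturbation still to come. For SGD with bounded iterates and steps proportional to $n^{-b}$, $2/3<b<1$, this noise floor is at most $n^{1-3b/2+o(1)}$. We then show that a TD head cannot resolve anything smaller than $n^{-(1-a)/2}$. When the floor lies below this resolution, the values converge. Our proof does not use the two preprints, and we claim no novelty for the unperturbed case.

## 2 Background

A fixed policy in a finite MDP generates states $S_n$ and transitions $O_n$. The reward $R_{n+1}$ is a function of $O_n$. Let $P$ be the transition matrix, $\mathbf d$ its stationary distribution, $\gamma\in[0,1)$ the discount and $V_\pi$ the value function. For $\lambda\in[0,1]$, put
$$A=\operatorname{diag}(\mathbf d)(I-P_\lambda),\qquad P_\lambda=(1-\lambda)\gamma P(I-\gamma\lambda P)^{-1}.$$
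In the $\mathbf d$-weighted norm, $\|P_\lambda\|_{\mathbf d}\le\bar\gamma:=\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Hence $A+A^\top$ is positive definite.

A set or function is *definable* if it is first-order definable from real polynomials, analytic functions restricted to compact boxes, and real powers. This structure is o-minimal and polynomially bounded (Miller, 1994). A path or sequence is *non-oscillating* if it is eventually inside or eventually outside each definable set. Every bounded definable function converges along such a path.

## 3 Two-Timescale Networks and Vanishing Features

Let $\theta$ collect all slow parameters, including the surrogate's own head. Let $\Phi(\theta)\in\mathbb R^{|\mathcal S|\times d}$ be the feature matrix, and write $\Phi_n=\Phi(\theta_n)$ and $V_n=\Phi_nw_n$. The updates are
$$\theta_{n+1}=\theta_n-\xi_n\nabla\ell(\theta_n,O_n),\tag{1}$$
$$\mathbf e_n=\gamma\lambda\mathbf e_{n-1}+\Phi_n^\top\mathbf 1_{S_n},\qquad w_{n+1}=w_n+\alpha_n\big(R_{n+1}+\gamma V_n(S_{n+1})-V_n(S_n)\big)\mathbf e_n.\tag{2}$$

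**Assumption 1.** The state chain is ergodic.

**Assumption 2.** The maps $\Phi$ and $\ell(\cdot,o)$ are real analytic on the whole parameter space.

**Assumption 3.** $\alpha_n=\alpha n^{-a}$ and $\xi_n=\xi n^{-b}$, with $\alpha,\xi>0$, $0<a<1$ and $2/3<b<1$.

Assumption 2 covers tanh, sigmoid, softplus and GELU networks trained on squared TD, reward or next-state errors. Put $\tau_n=\alpha n^{1-a}/(1-a)$, the elapsed time of the head. We will show that the head follows the ridge solution
$$V(\Phi,\tau)=\Phi\Big(\Phi^\top A\Phi+\frac1{2\tau}I\Big)^{-1}\Phi^\top AV_\pi.\tag{3}$$

**Example.** Draw two states independently and uniformly. Take $\gamma>0$ and $\lambda=0$, with reward 1 on the transition $1\to2$ and 0 otherwise. Let $\theta=(z,\bar w)$ and $\Phi=z^2\phi$, where $\phi=(\gamma,1)^\top$. The surrogate is half the squared TD error of $\bar w\Phi$.

Put $c_n=\gamma\phi(S_{n+1})-\phi(S_n)$. Since $R_{n+1}c_n=0$, update (1) reads
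$$z\leftarrow z(1-2\xi_nc_n^2z^2\bar w^2),\qquad \bar w\leftarrow\bar w(1-\xi_nc_n^2z^4).$$
Start at $(1/2,1)$ with $\xi\le1$. Both coordinates stay positive and never increase, and $\bar w^2-z^2$ never decreases. The increments of $z^{-2}$ are therefore comparable to $\xi_nc_n^2$. Almost surely $z_n^2\asymp n^{b-1}$, so the limiting feature is zero.

For $(a,b)=(0.6,0.9)$ we have $\tau_nz_n^4\to\infty$. Theorem 3 below gives $V_n\to\gamma\phi/(4\phi^\top A\phi)\ne0$, and so $w_n\to\infty$. These step sizes satisfy the conditions of Chung et al. (2019), and their projection onto a large ball is never active. The TD conclusion of their Theorem 1 therefore fails. For $(a,b)=(0.85,0.9)$, the same features give $V_n\to0$.

## 4 Convergence of Two-Timescale Networks

The analysis has three parts:

1. Perturbed gradient flows do not oscillate above the accumulated perturbation (Appendix A).
2. After smoothing, SGD is such a perturbed flow (Appendix B).
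3. The head tracks (3), although the singular values of the features may vanish at many different rates (Appendix C).

**Theorem 1.** *Let $f$ be analytic on $\mathbb R^m$. Let $x(t)$ be bounded and locally absolutely continuous, with $|\dot x+\nabla f(x)|=O(t^{-1-\mu})$ almost everywhere. For every $0<\nu<\mu$ there is a path $\hat x(t)=x(t)+O(t^{-\nu})$ such that $(t,\hat x(t))$ is non-oscillating.*

No $\nu>\mu$ is possible. For $f=0$ and $x=t^{-\mu}\sin\log t$, the bounded function $t^\mu\hat x$ would have no limit.

**Theorem 2.** *Under Assumptions 1–3, the following holds almost surely on the event $\sup_n|\theta_n|<\infty$. The iterates converge to some $\theta_\infty$. For every $0<\nu<3b/2-1$ there is a sequence $\hat\theta_n=\theta_n+O(n^{-\nu})$ such that $(n,\hat\theta_n)$ is non-oscillating. In particular, either $|\theta_n-\theta_\infty|=O(n^{-\nu})$ for all such $\nu$, or the direction of $\theta_n-\theta_\infty$ converges.*

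**Theorem 3.** *Let Assumptions 1–3 hold with $a+3b>3$. Almost surely on the event $\sup_n|\theta_n|<\infty$, the sequences $V_n$ and $V(\Phi_n,\tau_n)$ converge to the same finite limit $V_\infty$. With $\Phi_\infty=\Phi(\theta_\infty)$,*
$$\Phi_\infty^\top A(V_\pi-V_\infty)=0,\qquad \|V_\pi-V_\infty\|_{\mathbf d}\le\frac{\min_w\|V_\pi-\Phi_\infty w\|_{\mathbf d}}{\sqrt{1-\bar\gamma^2}}.\tag{4}$$

The step-size condition holds, for instance, whenever $3/4\le a<b<1$.

## 5 Discussion and Conclusion

Under the assumptions of Theorem 3, a TTN keeps the usual error guarantee of linear TD at arbitrarily degenerate critical points. Its limit need not lie in the span of the limiting features. By (3), the head keeps feature directions that vanish more slowly than $\tau_n^{-1/2}$, drops those that vanish faster, and shrinks those at that rate.

The results do not cover ReLU networks, active projections, semi-gradient surrogates or off-policy sampling. We do not know whether the exponent in Theorem 2, or the condition $a+3b>3$, can be improved.

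## A Non-Oscillation of Perturbed Gradient Flows

We approximate the path by definable graphs of increasing dimension, until the error reaches the noise floor. The use of bounded control functions follows Kurdyka et al. (2000). Symbols other than $f,x,t,\mu,\nu$ are local to this appendix.

### A.1 Definitions and Notation

We use cell decomposition, definable choice, curve selection and dimension theory freely (van den Dries, 1998). We also use the preparation theorem of van den Dries and Speissegger (2002). It states that for a definable function $g(p,r)$, with $r$ scalar, there is a finite definable partition on each piece of which
$$g=a(p)\,|r-\vartheta(p)|^q\,U(p,r).$$
Here $a,\vartheta,U$ are definable, $q$ is real and $1/2\le U\le2$.

For a proper open subset $D\subset\mathbb R^k$, let $\delta_D$ be the distance to its complement. A *flat graph* $M$ is the graph, in some orthogonal coordinates, of a definable $C^1$ map on an open set $D$ with derivative of norm at most 1. A $k$-dimensional definable set is a finite union of flat graphs and sets of smaller dimension. To see this, partition it by tangent plane and apply cell decomposition.

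The frontier $\partial M=\overline M\setminus M$ has dimension less than $k$. If $z\in M$ lies over $p$, following a segment from $p$ to the boundary of $D$ gives
$$\operatorname{dist}(z,\partial M)\le2\delta_D(p).\tag{5}$$

A *type* $\mathfrak p$ on $\mathbb R^k$, $k\ge1$, is an ultrafilter of definable sets. Its members are called *large*. A path *has type* $\mathfrak p$ if it is eventually in each large set. Thus having a type is the same as being non-oscillating. The type is *generic* if every large set has dimension $k$. In that case each definable function is $C^2$ on a large open set.

Fix a generic type, and let $K$ be the field of definable functions modulo agreement on large sets. Each element has a constant sign on a large set and a limit in $[-\infty,\infty]$ along $\mathfrak p$. For functions of $p$, the symbols $\lesssim$, $O$ and $o$ refer to $\mathfrak p$. A *gauge* is a bounded definable vector function of $p$. We enlarge a gauge by appending components.

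**Lemma 1.** *For each $g\in K$ there are a constant $C$ and a large open set $D$ on which $\delta_D|\nabla g|\le C|g|$.*

*Proof.* We may assume $g\ne0$. Fix a coordinate $i$. Choose a large open $D$ on which $g$ is prepared in $p_i$, $p_i\ne\vartheta$, and $\psi=\partial_i\log|g|$ and $\partial_i\psi$ have constant signs. Then $|p_i-\vartheta|\ge\delta_D(p)$.

Move $p_i$ by $\delta_D(p)/2$ in a direction in which $|\psi|$ does not decrease. This gives $|\psi(p)|\delta_D(p)/2\le|q|\log2+\log4$. Intersect the sets obtained for the different coordinates. ∎

A positive $s\in K$ is a *scale* if $s\lesssim\delta_D$ for every large open $D$. Applying Lemma 1 to $g$ and to $h-\lim h$ gives
$$s|\nabla g|\lesssim|g|\quad(g\in K),\qquad s|Dh|\to0\quad(h\text{ a gauge}).\tag{6}$$

A *cut* is a nonempty set $\mathcal C$ of positive elements of $K$ that is closed downward and under doubling, and contains no $\delta_D$.

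**Lemma 2.** *The sets $\{p\in D,\ \rho_1(p)<r<\rho_2(p)\}$, with $D$ large, $\rho_1\in\mathcal C$ and $0<\rho_2\notin\mathcal C$, generate a generic type $\mathfrak p[\mathcal C]$ for which $r$ is a scale. If $\mathcal C$ consists of the positive functions that are $O(\rho)$, then each definable function tending to zero is $O((\rho/r)^q)$ for some $q>0$.*

*Proof.* Cell decomposition shows that these sets generate a generic type. Given one of them, shrink $D$ so that Lemma 1 holds for $\rho_1$ and $\rho_2$. The conditions $4\rho_1<r<\rho_2/4$ and $r<\varepsilon\delta_D$ define a large set. For small $\varepsilon$, each $\rho_i$ varies by less than a factor 2 within distance $r/2$. The ball of radius $r/2$ about $(p,r)$ therefore lies in the given set.

For the last claim, put $R=r/\rho$. In the preparation theorem, $|r-\vartheta|$ is comparable to $r$ or to $|\vartheta|$. Hence $|g|\asymp a(p)R^q$. Now $R\to\infty$ more slowly than any unbounded element of $K$. If $g\to0$, then either $a\to0$, in which case $g=O(1/R)$, or $a\asymp1$ and $q<0$. ∎

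### A.2 Fibred Gradient Systems

Let $Y$ be an open unit ball or a unit sphere. A *system* consists of a generic type, a scale $s$, a definable $C^1$ function $F(p,y)$ with $y\in Y$, a bounded definable matrix $P(p)$, a gauge $g_0$ and a constant $C$. Put $v=|\nabla_yF|/s^2$. An *orbit* is a locally absolutely continuous curve $(p,y)$ that satisfies, almost everywhere,
$$|\dot y+\nabla_yF/s^2|\le v/2+C|\dot g_0|,\qquad|\dot p+P\nabla_pF|\le Cs(v+|\dot g_0|).\tag{7}$$
Each estimate below holds over a suitable large set, uniformly in $y$ and in the orbit. Statements about time derivatives hold almost everywhere.

**Lemma 3.** *Let $u$ be definable and $C^1$ on an open subset of $\mathbb R^k\times Y$.*

*(a) $s|\nabla_pu|\lesssim|u|+|\nabla_yu|$.*

*(b) If $u$ is bounded on a definable set $E$, there is a gauge $g$ with $|\nabla_pu\cdot\xi|\lesssim(1+|\nabla_yu|)|Dg\,\xi|$ on $E$, for all $\xi$. If $u=0$ on $E$, the term 1 can be dropped.*

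*Proof.* (a) Otherwise definable choice gives a section $y(p)$ along which the right side is $o$ of the left. Along any section,
$$\nabla_pu\cdot\xi=D[u(p,y(p))]\,\xi-\nabla_yu\cdot Dy\,\xi.$$
Applying (6) to $u(p,y(p))$ and $y(p)$ gives a contradiction.

(b) For fixed $p$, the vectors $\nabla_pu/(1+|\nabla_yu|)$ over $E$ form a bounded set, by (a). Definably choose points $y_i(p)$ whose vectors form a basis of its span, with at least half the supremal volume. By Cramer's rule, every vector in the set is a combination of these with coefficients at most 2 in absolute value.

The displayed identity now proves the claim with $g=(u(p,y_i(p)),y_i(p))_i$. If $u=0$ on $E$, use the vectors $\nabla_pu/|\nabla_yu|$ instead. By (a) they are bounded, and $\nabla_pu=0$ wherever $\nabla_yu=0$. ∎

Suppose in (b) that $\nabla_yu$ is a positive multiple of $\nabla_yF$. After enlarging $g$ by $g_0$, we get on $E$
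$$\dot u\le-\tfrac12|\nabla_yu|\,v+C(1+|\nabla_yu|)|\dot g|.\tag{8}$$
For $c\in K$, put $X_c=-P\nabla c$ and $X_ch=Dh\,X_c$. Apply (a) to $F-c$ and use (6) and (7). For every gauge $h$,
$$|\dot p-X_c|\lesssim s\Delta,\qquad\dot h-X_ch=o(\Delta),\qquad\text{where }\Delta=|F-c|/s^2+v+|\dot g_0|.\tag{9}$$

The next lemma is the valley-line argument of Kurdyka (1998) and D'Acunto and Kurdyka (2005), with a parameter.

**Lemma 4.** *There are $c_1<\dots<c_J$ in $K$ such that*
$$\min_j|F-c_j|\lesssim|\nabla_yF|.\tag{10}$$
*There is also a bounded definable function $\Psi(p,w)$ that is $C^1$ and nondecreasing in $w$ on each strip cut out by the $c_j$. It satisfies $\partial_w\Psi(p,F)\,|\nabla_yF|\ge1$ wherever $F\notin\{c_j\}$.*

*Proof.* For a value $w$ of $F(p,\cdot)$, let $m(p,w)$ be the infimum of $|\nabla_yF|$ on that level. A section $y(w)$ of the levels satisfies $\nabla_yF\cdot\partial_wy=1$. If $m(p,\cdot)$ vanished on an interval, we would obtain a bounded definable family of curves with unbounded lengths. This is impossible, since their coordinates have a bounded number of monotone pieces.

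Where $m>0$, choose $y(p,w)$ on the level with $|\nabla_yF|\le2m$. Cell decomposition gives levels $c_j$ with the following property. Each strip either contains no values, or has $m>0$, $y$ of class $C^1$, and $m$ and all coordinates $y_i$ monotone in $w$.

On strips of the first kind put $\Psi=0$. On the others put $\Psi=2\sum_i\pm y_i$, with every summand nondecreasing. Then $\partial_w\Psi\ge1/m$, so $\int dw/m$ is bounded. Integrating from $w$ in a direction in which $m$ does not increase gives (10). ∎

An interval $[c,c+b]$ in $K$, with $b>0$, is *narrow* if $b\lesssim s^2|X_ch|$ for some gauge $h$. Otherwise it is *wide*, and $s^2X_ch=o(b)$ for every gauge. By (6), moving $c$ within the interval changes $s^2X_ch$ by $o(b)$. So adjacent narrow intervals have a narrow union, and a subinterval of a wide interval is wide if its length is comparable.

**Lemma 5.** *Let $[c,c+b]$ be wide and $u=(F-c)/b$. If $|\nabla_yF|\gtrsim b$ on $\{0\le u\le1\}$, then $\dot u<0$ there.*

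*Proof.* On this set $|\nabla_yu|\gtrsim1$ and $v\gtrsim b/s^2$. By (9) and wideness, the gauge in (8) satisfies $\dot g=o(v)$. ∎

Take any list of levels satisfying (10), and group them into maximal runs joined by narrow gaps. Extend the range of each run by two thirds of each adjacent gap, and to infinity if there is no adjacent gap. The set on which $F$ lies in this extended range is a *band*.

**Proposition 6.** *Over suitable large sets the following hold.*

*(a) Every orbit splits into at most $J$ arcs, each in one band.*

*(b) For each band there are $c\in K$ and a gauge $g$ such that, in the band,*
$$|\dot p-X_c|\lesssim s(v+|\dot g|).\tag{11}$$

*(c) For each gauge $h$, the integral $\int(v+|\dot h|+|\dot y|)\,dt$ is bounded by a constant independent of the orbit.*

*Proof.* (a) By (10), Lemma 5 applies to the middle third of each wide gap. Its midpoint is therefore crossed only downward.

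(b) Let $c$ be the lowest level of the run. Choose $g$ containing $g_0$ so that the run has length $O(s^2\beta)$, where $\beta=|X_cg|$. In the band, the distance from $F$ to the range of the run is at most $2\min_j|F-c_j|$. Hence $|F-c|\lesssim s^2(v+\beta)$.

Now (9) gives $\beta\lesssim v+|\dot g|$, and then (11). Every gauge $h$ containing $g$ therefore satisfies
$$\dot h-X_ch=o(v+|\dot h|).\tag{12}$$

(c) Use the list from Lemma 4. It suffices to treat a compact arc in one band. Each $X_ch_i$ has a constant sign, so $|\dot h_i|\le\pm\dot h_i+2|\dot h_i-X_ch_i|$. By (12), for each $\varepsilon>0$ there is a large set over which $\int|\dot h|\le C+\varepsilon\int v$. In view of (7), it remains to show that
$$\int v\le C+C\int|\dot h|\quad\text{for some gauge }h.$$

Enlarge $g$ so that (8) holds for $\Psi(p,F)$, and redefine $\beta$ accordingly. Put $b=\Lambda s^2\beta$ for a large constant $\Lambda$. There are three cases.

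*Times with $|F-c|>b$.* Here $F$ lies outside the range of the run, and $\beta\lesssim v/\Lambda$. By (12), $|\dot g|$ is a small multiple of $v$. So (8) gives $\frac d{dt}\Psi(p,F)\le-v/4$.

On $\{F>c+b\}$, subtract from $\Psi(p,F)$ the gauge $\lim_{w\downarrow c+b}\Psi(p,w)$. Over a large set this limit is continuous, so it is locally uniform by Dini's theorem. The difference thus vanishes at each endpoint of a maximal time interval with $F>c+b$, except possibly at the two ends of the arc. Summing over these intervals gives the required bound. The set $\{F<c-b\}$ is treated in the same way.

*Times with $F=c$, when $b=0$.* Almost everywhere on this set, $F-c$ has derivative zero. Inequality (8) without the term 1 gives $v\lesssim|\dot h|$.

*Times with $|F-c|\le b$, when $b>0$.* Let $\hat g$ contain $g$ and serve in (8) for $u=(F-c)/b$ on $\{|u|\le1\}$. Put $\hat\beta=|X_c\hat g|$, and consider the gauge $\omega=\Lambda\beta/\hat\beta$. Since $|\nabla_yu|=v/(\Lambda\beta)$, (8) and (12) give
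$$\omega\dot u\le-\frac{v^2}{2\hat\beta}+C\Big(1+\frac v{\hat\beta}\Big)(\hat\beta+o(v))\le-v+C'\hat\beta\le-\frac v2+C''|\dot{\hat g}|.$$
Integrate the derivative of the bounded function $\omega\max(-1,\min(u,1))$, and include $\omega$ and $\hat g$ in $h$. ∎

### A.3 Carriers and Their Coordinates

We first show that the path in Theorem 1 converges at a polynomial rate. The argument is standard; compare Chill and Jendoubi (2003).

Let $W=|\nabla f(x)|+t^{-1-\mu}$. For large $C$, the function $f(x)+Ct^{-1-2\mu}$ has derivative at most $-W^2/4$. Let $G>0$ be its excess over its limit. Łojasiewicz's inequality gives $G^\vartheta\lesssim W$ for some $\vartheta\in(1/2,1)$, chosen so that $\vartheta(1+2\mu)\ge1+\mu$. Hence $|\dot x|\lesssim-\frac d{dt}G^{1-\vartheta}$ and $-\dot G\gtrsim G^{2\vartheta}$. After a translation, $x=o(t^{-\kappa})$ for some $0<\kappa<\nu$.

Append the clock coordinate $x_0=t^{-\kappa}$, which follows the gradient flow of a multiple of $|x_0|^{2+1/\kappa}$. Keep the names $x\in\mathbb R^n$ and $f$ for the enlarged path and potential. Near zero, $f$ is definable and $C^1$. With $\eta=t^{-\nu}$,
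$$|\dot x+\nabla f(x)|\lesssim\eta\,\Big|\frac d{dt}x_0^{(\mu-\nu)/\kappa}\Big|.\tag{13}$$

A *carrier* of dimension $k$ consists of orthogonal coordinates $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$ and a definable map $H$, such that:

- the path $x'(t)$ has a generic type $\mathfrak p$, along which $DH\to0$;
- the *error* $e=|x''-H(x')|$ satisfies $e=o(x_0)$;
- $e+\eta=o(\delta_D(x'))$ for every large open $D$.

The $x_0$-axis is a carrier of dimension 1.

Fix a carrier and put $\chi(p)=(p,H(p))$. Evaluating $x_0$ at $\chi(p)$ makes $x_0$, $t$ and $\eta$ elements of $K$. Let $N(p)$ be a definable orthonormal frame normal to the graph, tending to the standard frame. Call $\rho\in K$ *admissible* if $\eta\lesssim\rho$, $\rho=o(x_0)$, and $\rho=o(\delta_D)$ for all large open $D$. Then $D\rho\to0$ by Lemma 1.

We use two kinds of coordinates.

- *Spheres.* Write $x=\chi(p)+rM$, where $M=Ny$ and $|y|=1$. The base variable is $(p,r)$ and $s=r$.
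- *Caps of admissible radius $\rho$.* Write $x=\chi(p)+\rho M$, where $M=Ny+\varphi\rho^\sharp$ and $|y|<1$. The base variable is $p$ and $s=\rho$.

Here $\rho^\sharp$ is the tangent vector with $\rho^\sharp\cdot d\chi=d\rho$, and $\varphi$ is the nonnegative root of
$$|y|^2+\varphi^2|\rho^\sharp|^2+2\varphi=1.$$
Since $\varphi=0$ at $|y|=1$, each cap is bounded by the sphere $r=\rho$. The caps are bent so that variation of $\rho$ produces no drift in $y$.

**Lifting the path.** Consider the map $(p,z)\mapsto\chi+Nz$. Consider also its *capped* version, which adds $\rho\varphi\rho^\sharp$ where $|z|<\rho$, with $y=z/\rho$.

By Lemma 1, for each $\varepsilon>0$ there is a large $D$ such that both maps differ from the identity by an $\varepsilon$-Lipschitz map on the ball of radius $\delta_D(x')/2$ about $(x',0)$. At late times, the contraction principle gives a unique preimage of $x(t)$ in that ball. It is locally absolutely continuous in $t$, and it equals $(x',x''-H(x'))$ up to $o(e)$ for the first map and $o(e+\rho)$ for the second.

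In particular, $p(t)$ has type $\mathfrak p$ for both lifts. By uniqueness, they agree whenever either has $|z|\ge\rho(p)$. We write $r=|z|\sim e$ for the first lift.

**Lemma 7.** *With $F=f(x)$, the lifted path is an orbit over a large set in each of the following systems.*

*(a) Spheres over $\mathfrak p[\mathcal C]$, for a cut containing $\eta$ but not $x_0$. Here $P=Q^{-1}$ with $Q=|d\chi|^2+dr^2$.*

*(b) Caps of admissible radius $\rho$ over $\mathfrak p$.*

*(c) Caps of radius $s=R\rho$, with $\rho$ admissible and $R$ constant along the orbit. Here the base variable is $(p,s)$, with type $\mathfrak p[O(\rho)]$. The field $X_c$ is the $Q$-orthogonal projection onto $\ker dR$ of the corresponding field in (a).*

*Proof.* In (a) and (b), write $p$ for the whole base variable. We claim that
$$|dx|^2=Q(dp,dp)+sB(dp,dp)+s^2|dM|^2.\tag{14}$$
For spheres this follows from $M\cdot d\chi=M\cdot dM=0$, with $B=-2M\cdot D^2\chi$.

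For caps, $M\cdot d\chi=\varphi\,d\rho$ and $|M|^2=1-2\varphi$. These identities and their derivatives give
$$|d\chi+M\,d\rho|^2=|d\chi|^2+d\rho^2,\qquad dM\cdot(d\chi+M\,d\rho)=(\varphi D^2\rho-M\cdot D^2\chi)(dp,dp).$$
So (14) holds with $Q=|d\chi|^2+d\rho^2$ and $B=2(\varphi D^2\rho-M\cdot D^2\chi)$.

Let $g_0$ contain $D\chi$, $N$ and, for caps, $D\rho$. Then $|B\xi|+|\partial_pM\,\xi|\lesssim|Dg_0\,\xi|$. Also $Q\to I$, and $\partial_yM$ tends uniformly to an isometric embedding.

Since $s=o(x_0)$, the bounded function $x_0^{(\mu-\nu)/\kappa}$ has $y$-gradient $o(1)$. Enlarge $g_0$ by its gauge from Lemma 3(b). As $\eta\lesssim s$, (13) shows that $E=\dot x+\nabla f$ satisfies $|E|\lesssim s(|\dot g_0|+o(|\dot y|))$.

Testing $\dot x=-\nabla f+E$ against the coordinate directions gives
$$s^2\,\partial_yM^\top\dot M=-\nabla_yF+O(s|E|),$$
$$Q\dot p+sB\dot p+s^2\,\partial_pM^\top\dot M=-\nabla_pF+O(|E|).$$
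Here $\dot M=\partial_yM\,\dot y+O(|\dot g_0|)$, and $s|\partial_pM|\to0$ by (6). This gives (7) with $P=Q^{-1}$.

For (c), repeat the cap computation with $R\rho$ at fixed $R$, noting that $R\,D\rho\to0$ along the type. Let $J\xi=(\xi,R\,D\rho\,\xi)$, and let $Q$ be the form in (a). The base velocity is $J\dot p$ and the cap form is $J^\top QJ$. So (7) holds with $P=J(J^\top QJ)^{-1}J^\top$, which gives the stated projection. ∎

### A.4 The Distance to a Carrier

Let $\mathcal L$ be the set of positive $\rho\in K$ such that $r(t)\ge\rho(p(t))$ at arbitrarily late times. It contains neither $x_0$ nor any $\delta_D$. Each of its elements above $\eta$ is admissible.

**Lemma 8.** *If $\mathcal L$ contains $\eta$ and is closed under doubling, then $(p(t),r(t))$ has type $\mathfrak p[\mathcal L]$.*

*Proof.* Take the levels $c_j$ of Lemma 4 for spheres over $\mathfrak p[\mathcal L]$. Choose a large zone $\mathcal Z=\{p\in D,\ \rho_1<r<\rho_2\}$ on which the following hold:

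- inequality (10);
- the inequality witnessing each narrow gap, with the witnessing gauge bounded;
- the conclusion of Lemma 5 for the middle third of each wide gap.

Eventually $p\in D$ and $r<\rho_2$. If the lemma fails, then $r\le\rho$ at arbitrarily late times for some $\rho\in\mathcal L$. We may take $\rho>\max(\rho_1,\eta)$. The ratio $R=r/\rho$ then has lower limit at most 1 and upper limit $\infty$.

The zone $\mathcal Z$ is also large for $\mathfrak q=\mathfrak p[O(\rho)]$, so the same levels satisfy (10) along $\mathfrak q$. Let $[c,c+b]$ be a gap that is wide for spheres along $\mathfrak q$. It is wide along $\mathfrak p[\mathcal L]$ too, since narrowness would hold throughout $\mathcal Z$.

The gap is also wide for the caps of Lemma 7(c). Indeed, (6) and Lemma 2 give each gauge $h$ an exponent $q>0$ with $r|Dh|\lesssim R^{-q}$. Therefore
$$|X_c^{\rm cap}h-X_c^{\rm sph}h|\lesssim R^{-q}|X_c^{\rm sph}\log R|\asymp|X_c^{\rm sph}R^{-q}|=o(b/r^2).$$

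Choose $1/3\le\lambda_1<\lambda_2\le2/3$ so that $[\lambda_1,\lambda_2]$ contains no limit of $(\tilde c-c)/b$, where $\tilde c$ ranges over the levels of Lemma 4 for the cap system. Lemma 5 then applies to caps on $[c+\lambda_1b,c+\lambda_2b]$.

Fix a real $R_0>1$ large enough that these conclusions hold at $s=R_0\rho$ for all such gaps, over a $\mathfrak p$-large set. Using the lift capped at radius $R_0\rho$, set
$$u(t)=\frac{f(x)-c(p,s)}{b(p,s)},\qquad s=\max(|z|,R_0\rho(p)).$$
This function is locally absolutely continuous. At late times, $\dot u<0$ almost everywhere on $\{\lambda_1\le u\le\lambda_2\}$. The cap estimate gives this where $|z|<R_0\rho$, and the sphere estimate on $\mathcal Z$ gives it elsewhere.

Hence $u$ eventually stays on one side of $(\lambda_1+\lambda_2)/2$. Consequently, at all late times with $R\ge R_0$, the path lies in one fixed band of the sphere system over $\mathfrak q$.

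In that band, (6) and (11) give
$$\frac d{dt}\log R=X_c\log R+O(v+|\dot g|).$$
Over a $\mathfrak q$-large set, the first term has a constant sign. The second has integral bounded by a fixed constant $C$, by Proposition 6(c). For a fixed $R_1>R_0$ and every real $R_2$, this large set contains the path at all late times with $R_1\le R\le R_2$.

The path crosses this range in both directions at arbitrarily late times. One direction is against the sign, so $\log(R_2/R_1)\le C$. This is false for large $R_2$. ∎

**Lemma 9.** *Let $\hat x(t)=x(t)+o(x_0)$ have a type containing a set of dimension $d\ge1$. Suppose that $|x-\hat x|+\eta=o(\operatorname{dist}(\hat x,Z))$ for every definable $Z$ of dimension less than $d$. Then there is a carrier of dimension $d$ with error $O(|x-\hat x|)$.*

*Proof.* No set of dimension less than $d$ is large. The tangent plane of a large $d$-dimensional manifold converges along the type; take its limit as $\mathbb R^d\times0$. Some large set is then a flat graph of a map $H$ with $DH\to0$.

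For a large open $D$, apply the hypothesis to the frontier of the graph over $D$. By (5), $|x-\hat x|+\eta=o(\delta_D(\hat x'))$. Thus $x'$ has the same type as $\hat x'$, and $e\le2|x-\hat x|$. ∎

**Proposition 10.** *For a carrier of dimension $k$, one of the following holds.*

*(a) $e=O(\eta)$.*

*(b) $\eta=o(e)$, and there are definable $\Theta,\rho$ and a path $p(t)$ of type $\mathfrak p$ with $e\sim\rho(p)$ and $x=\Theta(p)+o(e)$.*

*(c) There is a carrier of dimension $k+1$.*

*Proof.* If (a) fails, $\mathcal L$ contains every positive multiple of $\eta$.

Suppose that $\rho\in\mathcal L$ and $2\rho\notin\mathcal L$ for some $\rho$. Then $\eta=o(\rho)$, and the path eventually stays in the caps of radius $4\rho$. By Proposition 6(c), $y$ converges. Its limit is nonzero because $\rho\in\mathcal L$. This gives (b), with $\Theta=\chi+4\rho Ny_\infty$ and $e\sim4|y_\infty|\rho$.

Otherwise Lemma 8 applies, and $\eta=o(r)$. Proposition 6(c) for spheres shows that $Ny$ converges to a unit vector $(0,\omega)$. The path $\hat x=\chi(p)+r(0,\omega)$ has a type containing a set of dimension $k+1$, and $x-\hat x=o(r)$.

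The map $x\mapsto(x',\omega\cdot(x''-H(x')))$ sends $\hat x$ to $(p,r)$ and is 2-Lipschitz within distance $r$ of $\hat x$. It sends a set $Z$ of dimension at most $k$ to another such set. Since $r$ is a scale, $\operatorname{dist}(\hat x,Z)\gtrsim r$. Lemma 9 gives (c). ∎

### A.5 Proof of Theorem 1

Suppose that no carrier has $e=O(\eta)$, and let $k$ be the largest dimension of a carrier. Every carrier of dimension $k$ then satisfies Proposition 10(b). For each of them and each definable $Z$, the ratio $\operatorname{dist}(x,Z)/e$ has a limit in $[0,\infty]$. The error of a carrier is comparable to the distance to its graph, so these errors are totally ordered by $\lesssim$.

Call $Z$ *close* if $\operatorname{dist}(x,Z)=o(e)$ for every carrier of dimension $k$. If $Z$ is not close, then $\operatorname{dist}(x,Z)\gtrsim e$ for one of them. By the ordering, a close finite union has a close member.

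The whole space is close. A set of dimension less than $k$ is not, because its projection misses a large open set. So the least dimension $d$ of a close set is at least $k$, and some flat graph $M$ of dimension $d$ is close.

Let $\hat x(t)$ be a nearest point to $x(t)$ in $\overline M$. By minimality of $d$, it satisfies the distance hypothesis of Lemma 9. We check that it has a type.

Given a definable set $E$, remove from the domain of $M$ the boundary of the projection of $E\cap M$. This leaves an open set $D$. The graph over $D$ omits only a lower-dimensional part of $\overline M$, so it eventually contains $\hat x$. By (5), $|x-\hat x|=o(\delta_D(\hat x'))$.

Thus $x'$ and $\hat x'$ lie in the same component of $D$. That component is eventually fixed, since $x'$ is continuous. Hence $\hat x$ is eventually inside or eventually outside $E$.

Lemma 9 now gives a carrier of dimension $d$, so $d=k$. Its error $e_*$ satisfies $e_*\lesssim|x-\hat x|=o(e_*)$. This is a contradiction.

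Therefore some carrier has $e=O(\eta)$, and $\hat x=\chi(x')$ is non-oscillating. It remains to check that $\hat x$ has the same clock coordinate as $x$.

Consider the part of the graph where $|DH|\le\varepsilon$ and the position vector is within angle $\varepsilon$ of the $x_0$-axis. Curve selection gives a definable arc in it tending to zero. The tangent and secant lines of such an arc have the same limit. Letting $\varepsilon\to0$ shows that the $x_0$-axis lies in $\mathbb R^k\times0$. Hence $\hat x_0=t^{-\kappa}$. ∎

We record one consequence for Appendix C. For this last carrier, the path eventually stays in the caps of radius $C\eta$. By Proposition 6, there are a path $p(t)$ of type $\mathfrak p$ and a definable vector field $X$ with
$$x=\chi(p)+O(\eta),\qquad\dot p=X(p)+\eta\varrho(t),\qquad\int^\infty|\varrho|\,dt<\infty.\tag{15}$$
By (6), a gauge $g$ has $\dot g-Xg$ integrable. The same holds for $\log g$ whenever $g\in K$ is positive. Since $tXg$ and $tX\log g$ have limits, integration gives
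$$tXg\to0\ \text{ for gauges},\qquad tX\log g=O(1)\ \text{ if }1\le g\lesssim t^q\text{ for some }q.\tag{16}$$

## B Convergence of the Slow Process

*Proof of Theorem 2.* Let $L$ be the stationary mean of $\ell$, and put
$$\zeta_n=\nabla\ell(\theta_n,O_n)-\nabla L(\theta_n),\qquad t_n=\frac{\xi n^{1-b}}{1-b}.$$
Let $\mathsf P$ be the kernel of the finite irreducible chain $O_n$. Its Poisson equation has a solution $H$, smooth in $\theta$, such that
$$\zeta_n=\big[H(\theta_n,O_n)-\mathsf PH(\theta_n,O_{n-1})\big]+\big[\mathsf PH(\theta_n,O_{n-1})-\mathsf PH(\theta_n,O_n)\big].$$

Stop the process when $\theta$ leaves a fixed ball. Consider partial sums of $\xi_j\zeta_j$ over $t_n\le t_j\le t_n+1$. The first bracket is a bounded martingale difference, and $\sum\xi_j^2=O(\xi_n)$. The second contributes $O(\xi_n)$ by summation by parts.

Azuma's inequality and Borel–Cantelli bound all these partial sums by $O(n^{-b/2}\log n)$. Taking countably many balls gives this bound almost surely on the event of bounded iterates.

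Interpolate $\theta(t_n)=\theta_n$ linearly. Put $\zeta(t)=\xi_n\zeta_n/(t_{n+1}-t_n)$ on $[t_n,t_{n+1})$, and define
$$Y(t)=\int_{t_1}^te^{s-t}\zeta(s)\,ds,\qquad x=\theta+Y.$$
Integration by parts on unit intervals gives $Y=O(n^{-b/2}\log n)$. Since $t_{n+1}-t_n=\xi_n(1+O(1/n))$,
$$\dot x=-\nabla L(\theta_n)-Y+O(1/n)=-\nabla L(x)+O(n^{-b/2}\log n).$$
Theorem 1 therefore applies for every $0<\mu<(3b/2-1)/(1-b)$. The path converges by Section A.3. Set $\hat\theta_n=\hat x(t_n)$, and note that $t_n$ is a definable function of $n$.

Finally, suppose that $n^\nu|\theta_n-\theta_\infty|$ is unbounded for some $\nu<3b/2-1$. Take $\hat\theta_n$ for a larger permitted exponent. Then $n^\nu|\hat\theta_n-\theta_\infty|$ has a limit, which must be infinite. The direction of $\hat\theta_n-\theta_\infty$ converges, and it differs from that of $\theta_n-\theta_\infty$ by $o(1)$. ∎

## C Convergence of the TD(λ) Head

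*Proof of Theorem 3.*

**Rescaling.** Define
$$u_n=\frac{w_n}{\sqrt{\tau_n}},\qquad Z_n=\begin{pmatrix}\sqrt{\tau_n}\,\Phi_n\\ I\end{pmatrix},\qquad B=\begin{pmatrix}A&0\\0&I/2\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}AV_\pi\\0\end{pmatrix}.$$
The top block of $Z_nu_n$ is $V_n$. All singular values of $Z_n$ are at least 1. Hence any vector can be written as $Z_n^\top\epsilon$ with $\epsilon$ no larger, and an additive $o(1)$ change of $Z_n$ has the form $(I+o(1))Z_n$.

Let $u^*(Z)$ solve $Z^\top(\mathbf b-BZu)=0$. The top block of $Z_nu^*(Z_n)$ is (3). Because $B+B^\top$ is positive definite, the equation $Z^\top BZy=Z^\top g$ implies $|Zy|\lesssim|g|$. So $Zu^*$ is bounded. Moreover, replacing $Z$ by $(I+E)Z$, with $E$ small, changes $u^*$ by a vector $y$ with $|Zy|\lesssim|E|$.

**Averaging.** Let $\mathbf z_n=\gamma\lambda\mathbf z_{n-1}+\mathbf 1_{S_n}$, so that $\mathbf e_n=\Phi_n^\top\mathbf z_n+O(\xi_n)$. Obtain $B_n$ and $\mathbf b_n$ from $B$ and $\mathbf b$ by replacing $A$ with $\mathbf z_n(\mathbf 1_{S_n}-\gamma\mathbf 1_{S_{n+1}})^\top$ and $AV_\pi$ with $\mathbf z_nR_{n+1}$. Since $\sqrt{\tau_n}\,\xi_n\to0$, update (2) becomes
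$$u_{n+1}=u_n+\frac{1-a}nZ_n^\top\big(\mathbf b_n-B_nZ_nu_n+o(1+|Z_nu_n|)\big).$$

Almost surely, the averages of $(B_j,\mathbf b_j)$ over $n\le j<n+\lceil\log^2n\rceil$ tend to their stationary means $(B,\mathbf b)$. To see this, truncate the trace at a fixed depth, with a uniformly small error. What remains is a function of a finite irreducible chain. The Poisson equation and Azuma's inequality then give summable deviation probabilities $O(e^{-c\log^2n})$.

Both $\alpha_n\log^2n$ and $\sqrt{\tau_n}\,\xi_n\log^2n$ tend to zero. Within such a block, $Z$ therefore changes by $o(1)$ and $Zu$ changes by $o(1+|Zu|)$.

Index consecutive blocks by $i$. Put $\sigma=\log\tau$ and $h_i=\sigma_{i+1}-\sigma_i$. Then
$$u_{i+1}=u_i+h_iZ_i^\top(\mathbf b-BZ_iu_i+\epsilon_i),\qquad\epsilon_i=o(1+|Z_iu_i|),\qquad h_i|Z_i|^2\to0.\tag{17}$$
This form is unchanged when $Z_i$ is replaced by $(I+o(1))Z_i$.

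**Regularity of the features.** We have $\sqrt{\tau_n}=Ct_n^q$ with $q=(1-a)/(2(1-b))$. The condition $a+3b>3$ says exactly that $q<(3b/2-1)/(1-b)$. So we may apply Appendix A to the path of Appendix B with $q<\nu<\mu$.

Evaluate the formula for $Z$ at the time and parameter encoded by $\chi(p)$ in (15). This gives a definable matrix $Z(p)$. Because $t^q\eta\to0$ and $\eta=o(x_0)$, we have $Z(p(t_n))=(I+o(1))Z_n$. We use this matrix from now on. Then $u^*$ and $Zu^*$ are gauges, so both converge.

Take a definable singular value decomposition $Z=U\Sigma W^\top$. Then
$$XZ=\big((XU)U^\top+U(X\log\Sigma)U^\top\big)Z+Z\,W(XW)^\top.$$
The term $\eta\varrho$ in (15) contributes $EZ$ to $\dot Z$, where $|E|\lesssim(t^q\eta+\eta/x_0)|\varrho|$. Using (16) and the perturbation bound for $u^*$, we obtain
$$\frac{dZ}{d\sigma}=(G_1+G_2)Z+Z\Omega,\qquad\frac{du^*}{d\sigma}=o(1)+\varrho_*.\tag{18}$$
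Here $G_1$ is bounded, $\Omega$ is skew-symmetric and tends to zero, and $|G_2|+|Z\varrho_*|$ is integrable. The gauge $u^*$ also has finite variation, by Proposition 6(c).

**Tracking the weights.** Let $M_i=1+\max_{j\le i}|Z_ju_j|$. For small $h|Z|^2$ and any orthogonal projection $\Pi$ fixing $y$,
$$|y+h\Pi Z^\top(-BZy+\epsilon)|^2\le|y|^2-ch|Zy|^2+Ch|\epsilon|^2.\tag{19}$$
Take $\Pi=I$. The errors $E_i=|u_i-u_i^*|$ satisfy
$$E_{i+1}\le\big((1-ch_i)E_i^2+Ch_i|\epsilon_i|^2\big)^{1/2}+|u^*_{i+1}-u^*_i|.$$
The first term is increasing and 1-Lipschitz in $E_i$. The second is summable, and $\sum h_i=\infty$. Hence $E_i=o(M_i)$.

**Tracking the values.** Since $Z$ may be unbounded, we need a stronger estimate. Work on the window $[\sigma_i-1,\sigma_i]$. Let $T$ be an orthogonal solution of $dT/d\sigma=-\Omega T$, and put $\tilde Z=ZT$. By (18), $d\tilde Z/d\sigma=(G_1+G_2)\tilde Z$.

Choose $T(\sigma_i)$ to consist of right singular vectors of $Z_i$. Gronwall's inequality gives $|\tilde Zy|\asymp|\Sigma y|$ throughout the window, with uniform constants. Here $\Sigma$ is the fixed diagonal matrix of singular values $\Sigma_1\ge\dots\ge\Sigma_d\ge1$ of $Z_i$.

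Set
$$\bar y(\sigma)=T^\top u^*+\int_\sigma^{\sigma_i}T^\top\varrho_*,\qquad y_j=T_j^\top u_j-\bar y(\sigma_j).$$
Then $d\bar y/d\sigma=o(1)$ and $\tilde Z\bar y=Zu^*+o(1)$. Also $T_{j+1}-T_j=o(h_j)$. On the window, (17) and the weight estimate therefore give
$$y_{j+1}=y_j+h_j\tilde Z_j^\top(-B\tilde Z_jy_j+\epsilon_j),\qquad|y_j|+|\epsilon_j|=o(M_i).$$

Let $\Pi_l$ keep the first $l$ coordinates. By (19),
$$|\Pi_ly_{j+1}|^2\le(1-ch_j\Sigma_l^2)|\Pi_ly_j|^2+Ch_j\big(|\epsilon_j|^2+|\Sigma(I-\Pi_l)y_j|^2\big).$$
Suppose that the last bracket is $o(M_i^2)$ on the final fraction $l/d$ of the window. This is true for $l=d$. Since $\Sigma_l^2e^{-c\Sigma_l^2/(2d)}$ is bounded, iteration gives $\Sigma_l|\Pi_ly_j|=o(M_i)$ on the final fraction $(l-1)/d$. This proves the supposition for $l-1$.

Descending through all $l$ yields $|Z_i(u_i-u_i^*)|=o(M_i)$. Since $Z_iu_i^*$ is bounded, $M_i$ is bounded and the difference tends to zero. Changes within blocks are $o(1)$. Thus $V_n$ and $V(\Phi_n,\tau_n)$ converge to the same limit.

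**Quality of the limit.** The ridge equation is
$$\Phi_n^\top A\big(V_\pi-V(\Phi_n,\tau_n)\big)=\frac{u_n^*}{2\sqrt{\tau_n}},$$
with $u_n^*=u^*(Z_n)$ bounded. Letting $n\to\infty$ gives the first part of (4).

Put $E=V_\pi-V_\infty$. Multiplying the ridge equation by $\sqrt{\tau_n}\,u_n^{*\top}$ and passing to the limit gives $V_\infty^\top AE\ge0$. Hence, for every $w$,
$$\langle E,(I-P_\lambda)E\rangle_{\mathbf d}\le\langle V_\pi-\Phi_\infty w,(I-P_\lambda)E\rangle_{\mathbf d}.$$
Since $\|P_\lambda E\|_{\mathbf d}\le\bar\gamma\|E\|_{\mathbf d}$, the left side is at least $\sqrt{1-\bar\gamma^2}\,\|E\|_{\mathbf d}\|(I-P_\lambda)E\|_{\mathbf d}$. Applying Cauchy–Schwarz to the right side proves (4). ∎
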